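\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Global Optimality of One-Point Local Search\\ for Two Gaussian Clusters from Random Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local search for $k$-means certifies that a few reassignments cannot improve its output, but not that the output is correct.
We prove that Hartigan's method, unmodified and started from \textbf{uniformly random labels}, finds the global optimum for a mixture of two spherical Gaussians with nearly minimal separation.
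Let $n$ samples in $d\ge2$ dimensions have unit noise variance and component means at distance $2\Delta$.
If $\Delta^2\ge C(1+\sqrt{d/n})\log n$, then with high probability the method returns the true partition, which is the unique minimizer of the objective, in $\mathcal O(\log\log n)$ sweeps.
For $d\le c_0n$ it succeeds as soon as $\Delta^2\ge(2+\varepsilon)\log n$, and no estimator improves the constant $2$.
For larger $d$, the condition is within a factor $\mathcal O(\sqrt{\log n})$ of the information-theoretic threshold.
This success cannot be explained by an absence of bad local optima.
For $d\gg n^3$ and a polynomial range of separations, we show that $r$-point local optimality implies correctness only when $r$ reaches the order $\sqrt{nd}/\Delta^2$, and that this order suffices.
At the separation above, it equals $n/\log n$.
\end{abstract}

\section{Introduction}

$k$-means is among the most widely used formulations of clustering. It asks for a partition with the smallest within-cluster sum of squares (WCSS). The problem is NP-hard already for two clusters \citep{aloise}, so it is usually treated by local search from a random start.

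Lloyd's algorithm \citep{lloyd} compares distances to fixed centroids. Hartigan's method \citep{hartigan,telgarsky} visits one sample at a time and also accounts for the centroid shifts caused by moving it. Its fixed points are the \emph{D-local optima} of \citet{li}. \citet{lyu} extend this notion to \emph{$r$-point local optimality}, a hierarchy that ends at global optimality, and give an algorithm, BPS-2PLS, for $r=2$.

However, these notions leave a basic question open: when does local search return the right partition, and how high in the hierarchy must it go? The standard test case is a mixture of two Gaussians. There, optimal recovery guarantees rely on spectral or semidefinite computations \citep{ndaoud,abbe,chen}. For Hartigan's method, \citet{lederman} prove that incorrect fixed points disappear in a regime of very high dimension.

We answer the question for this model, up to a factor $\sqrt{\log n}$ in the squared separation, and sharply when $d$ is at most a small multiple of $n$. The answer has two parts. Near the recovery threshold in high dimension, the hierarchy gives no protection: some partitions are no better than guessing, yet resist every reassignment of up to order $n/\log n$ samples. Nevertheless, one-point search from random labels avoids all of them.

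The reason is that the updates are sequential. Random labels have correlation of order $n^{-1/2}$ with the truth. Each decision is slightly biased by this correlation, and it reinforces the correlation before the next sample is visited. The correlation therefore grows exponentially \emph{within} the first sweep. After a tenth of that sweep, the WCSS is already lower than that of every incorrect local optimum.

Our contributions are the following:
\begin{itemize}
\item We prove that Hartigan's method reaches the global optimum from random labels in $\mathcal O(nd\log\log n)$ operations, with no upper bound on $d$ (Theorem~\ref{thm:main}).
\item We show that it attains the exact information-theoretic threshold when $d\le c_0n$ (Corollary~\ref{cor:sharp}).
\item We determine, in high dimension and up to constants, the level of the $r$-point hierarchy at which incorrect optima disappear (Theorem~\ref{thm:landscape}).
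\end{itemize}

\section{Related Work}

\citet{telgarsky} and \citet{slonim} compare the fixed points of Hartigan's and Lloyd's methods, and \citet{manthey} bound the worst-case and smoothed running time of the former. The closest work is \citet{lederman}. For two Gaussian components in sufficiently high dimension and noise, they show that almost every partition is a Lloyd fixed point, whereas no incorrect partition is a Hartigan fixed point. Theorem~\ref{thm:landscape} shows that the latter property fails near the recovery threshold when $d\gg n^3$. We therefore analyze the trajectory of the algorithm.

For equal weights, \citet{ndaoud} locates the minimax threshold for exact recovery at
\begin{equation}\label{eq:it}
\Delta^4=2(\Delta^2+d/n)\log n,
\end{equation}
and attains it by a spectral initialization followed by modified Lloyd iterations. Spectral and semidefinite methods also attain it \citep{abbe,chen}. \citet{lu} analyze Lloyd's algorithm from an informative initialization, and the last phase of our proof is a sequential version of their error-contraction argument. \citet{wu} analyze randomly initialized EM for a symmetric mixture when $n\gtrsim d\log^3d$.

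Two further lines of work supply ideas. Comparing a multiplicative drift with martingale noise to escape an uninformative start is familiar from online stochastic gradient descent \citep{benarous}. In contrast to that setting, Hartigan's method has no step size to tune and no fresh samples, since every sample enters the initial centroids. Our spurious optima come from the friendly bisections of \citet{minzer}. We transfer these to Gaussian data by Lindeberg's method, which \citet{dandi} used to prove universality for stable local optima.

\section{Problem Setup and Preliminaries}\label{sec:setup}

A labeling $\sigma\in\{\pm1\}^n$ of samples $x_1,\dots,x_n\in\mathbb R^d$ defines clusters $I_\ell=\{i:\sigma_i=\ell\}$ for $\ell=\pm1$, which are required to be nonempty. Their sizes are $n_\ell$ and their centroids are $\mu_\ell$. With $D_{i\ell}=\norm{x_i-\mu_\ell}^2$, the WCSS is $F(\sigma)=\sum_iD_{i\sigma_i}$. A labeling is \emph{$r$-point locally optimal} if no change of at most $r$ labels decreases $F$ \citep{lyu}. The case $r=1$ is D-local optimality.

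A \emph{visit} to a sample $i$ with label $\ell$ changes that label if $n_\ell>1$ and
\begin{equation}\label{eq:gain}
\frac{n_\ell}{n_\ell-1}D_{i\ell}-\frac{n_{-\ell}}{n_{-\ell}+1}D_{i,-\ell}>0,
\end{equation}
and then updates both centroids. The left side is the resulting decrease of $F$. A \emph{sweep} visits $1,\dots,n$ in order and costs $\mathcal O(nd)$ operations. \emph{Hartigan's method} repeats sweeps until one of them changes nothing. \emph{Random labels} are independent uniform signs, independent of the data.

The samples follow the model
\[
x_i=\nu_{\eta_i}+g_i,\qquad g_i\sim\mathcal N(0,I_d),\qquad \mathbb P(\eta_i=\ell)=\pi_\ell,\qquad \norm{\nu_+-\nu_-}=2\Delta,
\]
with all $\eta_i$ and $g_i$ independent. The weights $\pi_\pm\in(0,1)$ are fixed, and $\pi_{\min}$ is the smaller one. The dimension $d\ge2$ and the means may depend on $n$ arbitrarily. The algorithm knows neither the means nor the weights. We write ``w.h.p.'' for probability tending to one as $n\to\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\pi_{\min}$.

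After a translation and a rotation, $x_i=(y_i,z_i)$ with $y_i=\Delta\eta_i+\xi_i\in\mathbb R$ and $g_i=(\xi_i,z_i)$. Let $X$ and $Z$ have rows $x_i$ and $z_i$, and put
\begin{equation}\label{eq:gram}
W=ZZ^\top-(d-1)I,\qquad K=XX^\top-(d-1)I=yy^\top+W=\Delta^2\eta\eta^\top+P,
\end{equation}
where $P=\Delta(\eta\xi^\top+\xi\eta^\top)+\xi\xi^\top+W$. Let $p_\ell=\one_{I_\ell}/n_\ell$, and let $v=\sqrt{n_+n_-/n}\,(p_+-p_-)$, which is a unit vector. The variance decomposition gives
\begin{equation}\label{eq:score}
\sum_i\norm{x_i-\bar x}^2-F(\sigma)=\frac{n_+n_-}{n}\norm{\mu_+-\mu_-}^2=d-1+B(\sigma),\qquad B(\sigma):=v^\top Kv .
\end{equation}
Thus decreasing the WCSS is the same as increasing the \emph{score} $B$.

\section{Global Convergence from Random Labels}

For a fixed $\varepsilon>0$, consider the two conditions
\begin{align}
\Delta^4&\ge(2+\varepsilon)\Bigl(\Delta^2+\frac{d}{4\pi_+\pi_-n}\Bigr)\log n,\tag{C1}\label{C1}\\
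\Delta^2\log\bigl(1+\sqrt{n/d}\bigr)&\ge C_0\log n.\tag{C2}\label{C2}
\end{align}
For equal weights, \eqref{C1} says that the separation exceeds the threshold \eqref{eq:it}. Condition \eqref{C2} makes the first sweep amplify the initial correlation by a polynomial factor.

\begin{theorem}[Global convergence]\label{thm:main}
There is $C_0\ge1$, depending only on $\pi_{\min}$, such that under \eqref{C1} and \eqref{C2} the following statements hold w.h.p.
\begin{enumerate}
\item Hartigan's method from random labels stops at $\eta$ or $-\eta$ after $\mathcal O(\log\log n)$ sweeps.
\item The labelings $\pm\eta$ are the only global minimizers of $F$.
\item If the first $\lfloor n/10\rfloor$ visits are followed by any procedure that does not increase $F$ and ends at a D-local optimum, then that procedure returns $\eta$ or $-\eta$.
\end{enumerate}
\end{theorem}

The third statement covers Min-D-LO \citep{li}, BPS-2PLS, and $r$-point search with any pivot rule.

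\begin{corollary}[Recovery thresholds]\label{cor:sharp}
There are constants $C,c_0>0$ such that the conclusions of Theorem~\ref{thm:main} hold in each of the following cases:
\[
\text{(a) }\ \Delta^2\ge C\bigl(1+\sqrt{d/n}\bigr)\log n;\qquad\qquad
\text{(b) }\ d\le c_0n\ \text{ and }\ \Delta^2\ge(2+\varepsilon)\log n .
\]
If $\Delta^2\le(2-\varepsilon)\log n$, then every estimator fails w.h.p.\ to return $\pm\eta$.
\end{corollary}

The threshold \eqref{eq:it} has order $\Delta^2\asymp\log n+\sqrt{(d/n)\log n}$, so case (a) exceeds it by a factor $\mathcal O(\sqrt{\log n})$ at most. The theorem rests on two propositions. The first concerns the random trajectory.

\begin{proposition}[Escape within the first sweep]\label{prop:escape}
There are constants $C_0\ge1$ and $\beta_0>0$ such that under \eqref{C1} and \eqref{C2}, w.h.p., the labeling reached after $\lfloor n/10\rfloor$ visits from random labels has $B(\sigma)\ge\beta_0n\Delta^2$.
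\end{proposition}

Earlier decisions depend on the unvisited samples only through their sums in the two initial clusters. Given these sums, the next noise vector is still Gaussian, with a shifted mean. For $d\gg n$, this shift creates a preference of order $d/n$ for the current label, whereas the noise in the decision has order $\sqrt{d/n}$. This is the effect that freezes Lloyd's algorithm. The size factors in \eqref{eq:gain} cancel its leading term exactly. What remains is a drift that multiplies the correlation at visit $i$ by about $1+c\Delta^2/(\sqrt{nd}+i)$, and the product of these factors gives \eqref{C2}. The proof is in Appendix~\ref{app:escape}.

The second proposition holds for all starting labelings at once, so it applies to labelings that depend on the data.

\begin{proposition}[Convergence above a score level]\label{prop:basin}
Assume \eqref{C1} and fix $\beta>0$. Then w.h.p., from every labeling with $B(\sigma)\ge\beta n\Delta^2$, Hartigan's method stops at $\eta$ or $-\eta$ within $\mathcal O(\log\log n)$ sweeps. In particular, every D-local optimum with $B(\sigma)\ge\beta n\Delta^2$ equals $\eta$ or $-\eta$.
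\end{proposition}

Appendix~\ref{app:basin} proves this proposition and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}.

\section{Spurious $r$-Point Local Optima}

We now ask what local optimality alone can guarantee. Let $r_\star$ be the least $r\ge1$ such that every $r$-point local optimum equals $\eta$ or $-\eta$.

\begin{theorem}[Critical neighborhood size]\label{thm:landscape}
Assume \eqref{C1}.
\begin{enumerate}
\item W.h.p., $r_\star\le\bigl\lceil C\bigl(\sqrt{nd}/\Delta^2+n/\Delta\bigr)\bigr\rceil$.
\item Suppose also that $n$ is even, $d/n^3\to\infty$, and $\Delta^2\le n^{1/7}\sqrt{d/n}$. Then w.h.p.\ there is a labeling that agrees with $\eta$ on $(1/2+o(1))n$ samples and is $r$-point locally optimal for all $r\le c\sqrt{nd}/\Delta^2$.
\end{enumerate}
In the setting of the second statement, $r_\star=\Theta(\sqrt{nd}/\Delta^2)$ w.h.p.
\end{theorem}

The proof is in Appendix~\ref{app:landscape}. For example, take $d=n^4$ and $\Delta^2=C\sqrt{d/n}\log n$ with $C$ large. An uninformative labeling then withstands all changes of up to $cn/\log n$ labels. On the same data, one-point search from random labels finds the global optimum.

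\section{Conclusion}

For two spherical Gaussian components, Hartigan's method needs no informative initialization. It finds the global optimum in nearly linear time, at the optimal separation when $d\le c_0n$, and in regimes where bad optima persist far up the $r$-point hierarchy.

We do not prove that \eqref{C2} is necessary. Later sweeps may amplify the correlation further and close the remaining factor $\sqrt{\log n}$ for $d\gg n$. More than two components, non-spherical noise, and $k$-means++ starts are not covered.

\appendix

\section{Concentration and the Decision Rule}

Throughout the appendices, $n$ is large and \eqref{C1} holds. In particular,
\begin{equation}\label{eq:basic}
\Delta^2\ge2\log n,\qquad \sqrt d\le\Delta^2\sqrt{n/\log n}.
\end{equation}
Matrix norms are operator norms unless marked otherwise, and $M^<$ is the strictly lower triangular part of $M$. Let $\mathbb T_s$ be the set of vectors in $\{0,\pm1\}^n$ with at most $s$ nonzero entries. Put $\Lambda_s=s\log(en/s)$, so that $\max\{s,\log n\}\le\Lambda_s\le n$ for $1\le s\le n$. A star marks quantities of the true labeling, as in $n_\ell^*$ and $p_\ell^*$.

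\subsection{Uniform Bounds on the Noise}

We use two standard facts \citep[Chapters~4 and~6]{vershynin}. An $a\times b$ standard Gaussian matrix $G$ satisfies $\norm{GG^\top-bI}\le C(\sqrt{b(a+t)}+a+t)$ with probability at least $1-2e^{-t}$. By the Hanson--Wright inequality, a standard Gaussian vector $g$ satisfies $|g^\top Mg-\operatorname{tr}M|\le C(\norm M_F\sqrt t+\norm Mt)$ with the same probability.

\begin{lemma}\label{lem:conc}
W.h.p.\ the following bounds hold, the last two for all $s\le n$ and all $u,u'\in\mathbb T_s$:
\begin{gather*}
n_\ell^*=(\pi_\ell+o(1))n,\qquad \norm\xi^2\le2n,\qquad \max_i|\xi_i|\le2\sqrt{\log n},\\
\norm W\le C(\sqrt{nd}+n),\qquad \max_i|W_{ii}|\le C(\sqrt{d\log n}+\log n),\\
|u^\top W^<u'|\le Cs\bigl(\sqrt{d\Lambda_s}+\Lambda_s\bigr),\qquad \textstyle\sum_{i:u_i\ne0}\xi_i^2\le C\Lambda_s .
\end{gather*}
On this event, $\max_i|P_{ii}|\le C\sqrt n\Delta^2$ and
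\begin{equation}\label{eq:P}
\norm P\le C(\sqrt{nd}+n\Delta)\le\frac{Cn\Delta^2}{\sqrt{\log n}},\qquad
|u^\top P^<u'|\le Cn\Delta^2s\sqrt{\frac{\Lambda_s}{n\log n}} .
\end{equation}
\end{lemma}

\begin{proof}
The first two lines follow from the law of large numbers, Gaussian tails, and the two facts above. For the third line, $u^\top W^<u'$ is the sum of $g^\top(uu'^\top)^<g$ over the $d-1$ columns $g$ of $Z$. The matrix $(uu'^\top)^<$ has trace zero and Frobenius norm at most $s$. Apply Hanson--Wright with $t=6\Lambda_s$ to this sum and to $\sum_{i:u_i\neq0}\xi_i^2$. Since $|\mathbb T_s|\le e^{2\Lambda_s}$, the total failure probability is at most $4\sum_se^{-2\Lambda_s}\le4/n$.

By Cauchy--Schwarz, the three rank-one terms of $P$ contribute at most $C\Delta s\sqrt{s\Lambda_s}+Cs\Lambda_s$ to $|u^\top P^<u'|$. Hence $|u^\top P^<u'|\le Cs\sqrt{\Lambda_s}(\Delta\sqrt n+\sqrt d)$. The bounds on $P$ now follow from \eqref{eq:basic}.
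\end{proof}

For $u\in\mathbb R^n$, write $R_i(u)=\sum_{j\ne i}P_{ij}u_j$.

\begin{lemma}\label{lem:margin}
There is $\varepsilon'>0$, depending only on $\varepsilon$, such that w.h.p.\ $|R_i(u)|\le(2-\varepsilon')\Delta^2$ for all $i$ and all $u\in\{p_+^*,\,p_-^*,\,p_+^*-p_-^*\}$.
\end{lemma}

\begin{proof}
Condition on $\eta$, and let $u^{(i)}$ be $u$ with its $i$th entry set to zero. For $j\neq i$ we have $P_{ij}=\ip{g_i}{x_j}+\Delta\eta_i\xi_j$, so
\[
R_i(u)=\ip{g_i}{X^\top u^{(i)}}+\Delta\eta_i\ip{\xi}{u^{(i)}}.
\]
The vector $X^\top u^{(i)}$ is independent of $g_i$. The two terms are therefore standard normal variables multiplied by $\norm{X^\top u^{(i)}}$ and $\Delta\norm{u^{(i)}}$, respectively. W.h.p., all $6n$ of these normal variables have absolute value at most $\sqrt{2\log n}$. The second term is then $o(\Delta^2)$. For the first, \eqref{eq:gram}, \eqref{eq:P} and \eqref{C1} give
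\[
\norm{X^\top u^{(i)}}^2\le4\Delta^2+(\norm P+d)\frac{n}{n_+^*n_-^*}\le\frac{(4+o(1))\Delta^4}{(2+\varepsilon)\log n}.
\]
Thus $|R_i(u)|\le\bigl(2\sqrt{2/(2+\varepsilon)}+o(1)\bigr)\Delta^2$.
\end{proof}

\subsection{Two Forms of the Decision Rule}

Consider a visit to $i$ when both clusters have at least two samples. Let $n_\ell'=|I_\ell\setminus\{i\}|$, let $q_\ell=\one_{I_\ell\setminus\{i\}}/n'_\ell$, and let $e_i$ be the $i$th basis vector. The cost of inserting $x_i$ into $I_\ell\setminus\{i\}$ is
\begin{equation}\label{eq:A}
A_\ell=\frac{n'_\ell}{n'_\ell+1}\norm{X^\top(e_i-q_\ell)}^2=d-1+\frac{n'_\ell}{n'_\ell+1}Q_\ell,\qquad Q_\ell:=(e_i-q_\ell)^\top K(e_i-q_\ell),
\end{equation}
because $\norm{e_i-q_\ell}^2=1+1/n'_\ell$. The two terms in \eqref{eq:gain} are $A_{\sigma_i}$ and $A_{-\sigma_i}$. Hence the new label is the sign of $H_i:=A_--A_+$ whenever $H_i\ne0$. Moreover, $D_{i\ell}=A_\ell(1-1/n_\ell)$ for $\ell=\sigma_i$, and $D_{i\ell}=A_\ell(1+1/n_\ell)$ for $\ell=-\sigma_i$. This gives the second form
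\begin{equation}\label{eq:H}
H_i=2\ip{x_i}{\mu_+-\mu_-}-\norm{\mu_+}^2+\norm{\mu_-}^2-\sigma_i\Bigl(\frac{A_+}{n_+}+\frac{A_-}{n_-}\Bigr),
\end{equation}
in which all labels, sizes and centroids are taken before the visit.

\section{Proof of Escape within the First Sweep}\label{app:escape}

We prove Proposition~\ref{prop:escape}. Translate the first coordinate so that it equals $\hat y_i=y_i-\bar y$; this changes no decision. Let $\sigma^0$ be the initial labeling, and let $Y_i$ be the value of $\sum_j\sigma_j\hat y_j$ after $i$ visits. Put
\[
N=\lfloor n/10\rfloor,\quad L=(\log n)^{1/4},\quad \tilde d=\max\{d,\sqrt n\},\quad T=\sqrt{n\tilde d},\quad \gamma_i=\frac{\Delta^2}{T+i},\quad y_*=\pi_{\min}\Delta .
\]
By \eqref{eq:basic}, condition \eqref{C2} also holds with $\tilde d$ in place of $d$. Since $C_0\ge1$ and $\log(1+x)\le x$,
\begin{equation}\label{eq:gamma}
\sqrt{\tilde d}\le\frac{\Delta^2\sqrt n}{\log n},\qquad \gamma_i\ge\frac{\log n}{2n}\quad(i\le n).
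\end{equation}

\subsection{The Initial State}

Let $J_i=\{j\ge i:\sigma_j^0=\sigma_i^0\}$. W.h.p., Lemma~\ref{lem:conc} and the following properties hold. Call this event $\mathcal E$.
\begin{itemize}
\item[(E1)] Both initial clusters have at least $0.45n$ samples. Also $\max_j|\hat y_j|\le C\Delta$, and $|\hat y_j|\ge y_*$ for all but $o(n)$ indices $j$.
\item[(E2)] For all $i\le N$, the mean of $\hat y$ over $J_i$ is at most $CL\Delta/\sqrt n$ in absolute value.
\item[(E3)] Before each visit $i\le N$, the sum of the $z_j$ over either cluster has norm at most $C(T+i)$.
\item[(E4)] $|Y_0|\ge\Delta\sqrt n/L$.
\item[(E5)] At all times, $\norm{\mu_+-\mu_-}^2\ge2d/n$.
\end{itemize}
For (E1), note that $\bar y=(\pi_+-\pi_-+o(1))\Delta$ and that at most $2n/\Delta$ indices have $|\xi_j|>\sqrt\Delta$. It follows from (E1) that $n_+$, $n_-$ and $|J_i|$ are at least $n/3$ during the first $N$ visits. Property (E2) follows from Kolmogorov's maximal inequality, applied to the tail sums of $y_j-\E y_j$ in each initial cluster. Its failure probability is $\mathcal O(L^{-2})$.

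For (E3), the initial sums have norm at most $CT$ w.h.p. W.h.p., for all $i$, the first $i$ rows of $Z$ form a matrix of norm at most $C(\sqrt i+\sqrt{\tilde d})$. Every signed sum of these rows then has norm at most $C(i+T)$.

Given the data, $Y_0$ is a sum of independent symmetric terms bounded by $C\Delta$, with total variance at least $cn\Delta^2$. The Berry--Esseen theorem shows that (E4) fails with probability $\mathcal O(1/L)$.

Finally, the middle expression in \eqref{eq:score} is initially at least $Y_0^2/n$ plus a $\chi^2_{d-1}$ variable. This is at least $d/2$ w.h.p.: use (E4) if $d\le\sqrt{\log n}$, and concentration of $\chi^2_{d-1}$ otherwise. That expression never decreases, and $n_+n_-/n\le n/4$, so (E5) follows.

Exchanging the two label names, we may assume $Y_0>0$.

\subsection{The Conditional Law of a Decision}

Let $\mathcal F_0$ be generated by $\sigma^0$ and, for each initial cluster, the multiset of its values $y_j$ and the sum of its vectors $z_j$. Let $\mathcal F_i$ additionally reveal $x_1,\dots,x_i$. A visit uses only the visited sample, its label, the sizes and the centroids. By induction, the labels and centroids before visit $i$ are $\mathcal F_{i-1}$-measurable.

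Given $\mathcal F_{i-1}$, the value $\hat y_i$ is uniform on the multiset $\{\hat y_j:j\in J_i\}$. Independently of it,
\[
z_i\sim\mathcal N\bigl(\bar z_{J_i},\,(1-1/|J_i|)I\bigr),
\]
where $\bar z_{J_i}$ is the mean of the $z_j$ over $J_i$, which is $\mathcal F_{i-1}$-measurable. This is the law of one of several independent standard Gaussian vectors given their sum.

Fix $i\le N$. Write $\mu_\ell=(\mu_\ell^1,\mu_\ell^\perp)$ and $w=\mu_+-\mu_-=(w_1,w_\perp)$ before visit $i$. Since $\sum_j\hat y_j=0$, we have $\mu_\ell^1=\ell Y_{i-1}/(2n_\ell)$. Substituting \eqref{eq:A} into \eqref{eq:H} gives
\begin{equation}\label{eq:decomp}
H_i=2\hat y_iw_1+\tau_i\zeta_i+b_i-w_1(\mu_+^1+\mu_-^1)+\rho_i ,
\end{equation}
where $|\rho_i|\le3(|Q_+|+|Q_-|)/n$ and
\[
\tau_i=2\sqrt{1-1/|J_i|}\,\norm{w_\perp},\qquad
b_i=2\ip{\bar z_{J_i}}{w_\perp}-\norm{\mu_+^\perp}^2+\norm{\mu_-^\perp}^2-\sigma_i^0(d-1)\Bigl(\frac1{n_+}+\frac1{n_-}\Bigr).
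\]
Both $\tau_i$ and $b_i$ are $\mathcal F_{i-1}$-measurable, and $\tau_i>0$ almost surely because $d\ge2$. Given $\mathcal F_{i-1}$, the variable $\zeta_i=2\ip{z_i-\bar z_{J_i}}{w_\perp}/\tau_i$ is standard normal and independent of $\hat y_i$.

\begin{lemma}[Cancellation of the self-interaction]\label{lem:bias}
On $\mathcal E$, $|b_i|\le C_1\norm w$ for all $i\le N$, where $C_1$ is a constant.
\end{lemma}

\begin{proof}
Suppose $d\ge n$. Put $p_J=\one_{J_i}/|J_i|$ and $\ell=\sigma_i^0$. The unvisited samples keep their labels, so $J_i\subseteq I_\ell$ and $p_J^\top(p_+-p_-)=\ell/n_\ell$. Expand $b_i$ using $ZZ^\top=W+(d-1)I$. The coefficient of $d-1$ is
\[
\frac{2\ell}{n_\ell}-\frac1{n_+}+\frac1{n_-}-\ell\Bigl(\frac1{n_+}+\frac1{n_-}\Bigr)=0 .
\]
Therefore $b_i=2p_J^\top W(p_+-p_-)-p_+^\top Wp_++p_-^\top Wp_-$, and $|b_i|\le C\norm W/n\le C\sqrt{d/n}$.

Suppose $d<n$. Then $\norm Z\le C\sqrt n$, so $\bar z_{J_i}$ and $\mu_\pm^\perp$ have norm at most $C$. Since $\norm{\mu_+^\perp}^2-\norm{\mu_-^\perp}^2=\ip{w_\perp}{\mu_+^\perp+\mu_-^\perp}$, we get $|b_i|\le C\norm{w_\perp}+Cd/n\le C\norm w+C\sqrt{d/n}$. In both cases, (E5) completes the proof.
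\end{proof}

\subsection{The Drift}

Let $a_0=\Delta\sqrt n/(2L)$, and let $\delta\in(0,\pi_{\min}/2]$ be a constant chosen below. Call visit $i\le N$ \emph{regular} if $\mathcal E$ holds and $a_0\le Y_{i-1}\le\delta n\Delta$. At a regular visit,
\begin{equation}\label{eq:w1}
w_1\ge\frac{2Y_{i-1}}n\ge\frac{\Delta}{L\sqrt n},\qquad \norm{w_\perp}\le\tau_i\le\frac{C(T+i)}n .
\end{equation}
Let $b_i'$ be the point of $[-C_1\tau_i,C_1\tau_i]$ nearest to $b_i$. We claim that at a regular visit
\begin{equation}\label{eq:err}
\bigl|H_i-(2\hat y_iw_1+\tau_i\zeta_i+b_i')\bigr|\le y_*w_1 .
\end{equation}
There are three errors in \eqref{eq:decomp}. First, $|\mu_+^1+\mu_-^1|\le3Y_{i-1}/(2n)\le3y_*/4$. Second, Lemma~\ref{lem:bias} gives $|b_i-b_i'|\le C_1w_1=o(y_*w_1)$. Third, $K=yy^\top+W$ gives
\[
|Q_\ell|\le C\Delta^2+|W_{ii}|+C\norm W/\sqrt n\le C\bigl(\Delta^2+\sqrt{d\log n}+\sqrt n\bigr).
\]
By \eqref{eq:basic}, \eqref{eq:gamma} and \eqref{eq:w1}, this yields $|\rho_i|\le C\Delta^2/\sqrt{n\log n}=o(y_*w_1)$. The claim follows.

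On the $\mathcal F_0$-measurable event (E1), define for every $i\le N$
\[
u_i=(2\hat y_i-y_*\sgn\hat y_i)\,w_1,\qquad
V_i=\hat y_i\bigl(\sgn(u_i+\tau_i\zeta_i+b_i')-\sigma_i^0\bigr).
\]
The variable $V_i$ is $\mathcal F_i$-measurable, and $|V_i|\le C\Delta$. It is the increment that would result if the error in \eqref{eq:err} took its least favorable value. Hence, almost surely, $Y_i-Y_{i-1}\ge V_i$ at every regular visit.

\begin{lemma}\label{lem:drift}
There is a constant $c_1\in(0,1]$, independent of $\delta$ and $C_0$, such that at every regular visit
\[
\E[V_i\mid\mathcal F_{i-1}]\ge c_1\min\{\Delta,\gamma_iY_{i-1}\}.
\]
\end{lemma}

\begin{proof}
Let $f(u)=2\Phi((u+b_i')/\tau_i)-1$, where $\Phi$ is the standard normal distribution function. Averaging over $\zeta_i$ gives
\[
\E[V_i\mid\mathcal F_{i-1}]=\E\bigl[\hat y_i(f(u_i)-f(0))\mid\mathcal F_{i-1}\bigr]+(f(0)-\sigma_i^0)\,\E[\hat y_i\mid\mathcal F_{i-1}].
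\]
The function $f$ is increasing. Since $|b_i'|\le C_1\tau_i$,
\[
c\min\{1,|u|/\tau_i\}\le|f(u)-f(0)|\le2\min\{1,|u|/\tau_i\}.
\]
Put $\theta=y_*\min\{1,y_*w_1/\tau_i\}$. If $|\hat y_i|\ge y_*$, then $u_i$ has the sign of $\hat y_i$ and $|u_i|\ge y_*w_1$, so $\hat y_i(f(u_i)-f(0))\ge c\theta$. Otherwise $|u_i|\le y_*w_1$, and the product is at least $-2\theta$. By (E1), the second case has conditional probability $o(1)$. Using \eqref{eq:w1} and (E2), we obtain
\[
\E[V_i\mid\mathcal F_{i-1}]\ge c\min\{\Delta,\gamma_iY_{i-1}\}-CL\Delta/\sqrt n .
\]
By \eqref{eq:gamma}, the minimum is at least $\Delta\log n/(4L\sqrt n)$. This dominates the last term because $L^2=o(\log n)$.
\end{proof}

\subsection{Comparison with a Deterministic Sequence}

Define $a_i=a_{i-1}+\frac{c_1}2\min\{\Delta,\gamma_ia_{i-1}\}$ for $i\ge1$. By \eqref{eq:gamma}, $a_i\ge a_0+\kappa i$ for $i\le N$, where $\kappa=c_1a_0\log n/(4n)$.

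The martingale $M_i=\sum_{j\le i}(V_j-\E[V_j\mid\mathcal F_{j-1}])$ has increments bounded by $C\Delta$. Thus $\exp(-tM_i-t^2C^2\Delta^2i/2)$ is a supermartingale. Take $t=2\kappa/(C\Delta)^2$. The maximal inequality for nonnegative supermartingales gives
\[
\mathbb P\{M_i\le-a_0-\kappa i\text{ for some }i\le N\}\le e^{-ta_0}\le e^{-c\sqrt{\log n}} .
\]
So w.h.p.\ $\mathcal E$ holds and $M_i\ge-a_i$ for all $i\le N$.

On this event, suppose that $Y_i<\delta n\Delta$ for all $i\le N$. We show by induction that $Y_i\ge a_i$. By (E4), $Y_0\ge2a_0$. If $Y_j\ge a_j$ for all $j<i$, then visits $1,\dots,i$ are regular, and Lemma~\ref{lem:drift} gives
\[
Y_i\ge Y_0+\sum_{j\le i}c_1\min\{\Delta,\gamma_ja_{j-1}\}+M_i\ge2a_0+2(a_i-a_0)-a_i=a_i .
\]

It remains to bound $a_N$ from below. Call index $i$ \emph{saturated} if $\gamma_ia_{i-1}\ge\Delta$, that is, if $a_{i-1}\ge(T+i)/\Delta$. At a saturated index the sequence increases by $c_1\Delta/2\ge1/\Delta$, so all later indices are saturated. Put $N'=\lfloor n/20\rfloor$, and suppose that $N'+1$ is not saturated. Then no earlier index is saturated, and $\gamma_i\le\Delta/a_0\le1$ for $i\le N'$. Moreover,
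\[
\sum_{i\le N'}\gamma_i\ge\Delta^2\log\Bigl(1+\frac{N'}{T+1}\Bigr)\ge\frac{\Delta^2}{50}\log\Bigl(1+\sqrt{n/\tilde d}\Bigr)\ge\frac{C_0}{50}\log n .
\]
Choose $C_0=200/c_1$. Then $a_{N'}\ge a_0\exp(\frac{c_1}4\sum_{i\le N'}\gamma_i)\ge a_0n$. By \eqref{eq:gamma}, this makes $N'+1$ saturated, a contradiction. Hence $a_N\ge\frac{c_1}2\Delta(N-N')\ge c_1n\Delta/50$.

With $\delta=\min\{c_1/50,\pi_{\min}/2\}$, this contradicts $a_N\le Y_N<\delta n\Delta$. So $Y_i\ge\delta n\Delta$ for some $i\le N$. At that time,
\[
B(\sigma)=\frac{nY_i^2}{4n_+n_-}+v^\top Wv\ge\delta^2n\Delta^2-\norm W\ge\frac{\delta^2}2n\Delta^2 .
\]
The score never decreases, so Proposition~\ref{prop:escape} holds with $\beta_0=\delta^2/2$. \qed

\section{Proofs for Global Convergence}\label{app:basin}

\subsection{Proof of Proposition~\ref{prop:basin}}

We work on the events of Lemmas~\ref{lem:conc} and~\ref{lem:margin}; the rest of the argument is deterministic. Constants in this subsection may depend on $\beta$ and $\varepsilon$.

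\paragraph{The signal always favors the true label.}
Every labeling on the trajectory has $B(\sigma)\ge\beta n\Delta^2$. By \eqref{eq:gram} and \eqref{eq:P},
\[
\frac{n_+n_-}{n^2}\ip{\eta}{p_+-p_-}^2=\frac{\ip\eta v^2}n\ge\frac\beta2 .
\]
Thus $n_\pm\ge\beta n/8$ and $\ip\eta{p_+-p_-}^2\ge2\beta$. One move changes $\ip\eta{p_+-p_-}$ by $\mathcal O(1/n)$, so its sign is constant. We name the labels so that it is positive, and call $i$ an \emph{error} if $\sigma_i\ne\eta_i$.

At a visit to $i$, put $m_\ell=\ip\eta{q_\ell}\in[-1,1]$. Then $m_+-m_-\ge\sqrt\beta$, and
\[
Q_\ell=\Delta^2(\eta_i-m_\ell)^2+P_{ii}-2R_i(q_\ell)+q_\ell^\top Pq_\ell .
\]
Lemma~\ref{lem:conc} gives $q_\ell^\top Pq_\ell=o(\Delta^2)$ and $|Q_\ell|\le C\sqrt n\Delta^2$. By \eqref{eq:A}, $H_i=Q_--Q_++o(\Delta^2)$. Also,
\[
\eta_i\bigl[(\eta_i-m_-)^2-(\eta_i-m_+)^2\bigr]=(m_+-m_-)\bigl(2-\eta_i(m_++m_-)\bigr)\ge(m_+-m_-)^2 .
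\]
Consequently, uniformly over all visits,
\begin{equation}\label{eq:key}
\eta_iH_i\ge\bigl((m_+-m_-)^2-o(1)\bigr)\Delta^2-2|R_i(q_+-q_-)| .
\end{equation}
If $i$ is an error after its visit, then $\eta_iH_i\le0$.

\paragraph{Summing over a sweep.}
Let $E$ and $E'$ be the error sets before and after a sweep. Let $u$ be a vector whose $j$th entry is determined by $j$ and the current label of $j$. Write $u^{\rm old}$ and $u^{\rm new}$ for its values before and after the sweep. At visit $i$, the labels before $i$ are new and those after $i$ are old, so
\[
R_i(u)=(P^<u^{\rm new})_i+((P^<)^\top u^{\rm old})_i .
\]
Suppose that $|E'|\le s$ and $u^{\rm old},u^{\rm new}\in\mathbb T_s$. The signs of the $R_i(u)$ on $E'$ form a vector in $\mathbb T_s$. Hence \eqref{eq:P} gives
\begin{equation}\label{eq:sum}
\sum_{i\in E'}|R_i(u)|\le Cn\Delta^2s\sqrt{\frac{\Lambda_s}{n\log n}},
\end{equation}
where each term is evaluated at the visit to $i$.

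\paragraph{Every sweep leaves few errors.}
For $i\in E'$, \eqref{eq:key} gives $|R_i(\one_{I_+})|+|R_i(\one_{I_-})|\ge cn\Delta^2$. By \eqref{eq:sum} with $s=n$, we get $|E'|\le Cn/\sqrt{\log n}$.

\paragraph{Later sweeps contract the error set.}
From the second sweep on, the current error set $\tilde E\subseteq E\cup E'$ has size $o(n)$. Thus $m_\pm=\pm1+o(1)$ and $n_\ell'=(1+o(1))n_\ell^*$. Let $u$ equal $\eta$ on $\tilde E$ and zero elsewhere. Then $\one_{I_\ell}=n_\ell^*p_\ell^*-\ell u$, and Lemma~\ref{lem:margin} gives
\[
|R_i(q_+-q_-)|\le(2-\varepsilon'+o(1))\Delta^2+C|R_i(u)|/n .
\]
By \eqref{eq:key}, every $i\in E'$ has $|R_i(u)|\ge cn\Delta^2$. If $E'$ is nonempty, apply \eqref{eq:sum} with $s=\max\{|E|,|E'|\}$ and use $\Lambda_s\le2s\log n$. This gives
\[
|E'|/n\le C(s/n)^{3/2}\le(s/n)^{5/4}.
\]
Since $s<n$, this forces $s=|E|$. In all cases, then, $|E'|/n\le(|E|/n)^{5/4}$. The error fraction falls below $1/n$ after $\mathcal O(\log\log n)$ sweeps, and the next sweep changes nothing. A D-local optimum is unchanged by sweeps, which proves the last assertion. \qed

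\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:escape}, the score is at least $\beta_0n\Delta^2$ after $\lfloor n/10\rfloor$ visits. The same bound then holds at the end of the first sweep, at every global minimizer of $F$, and at the output of any continuation that does not increase $F$. Global minimizers are D-local. All three statements follow from Proposition~\ref{prop:basin} with $\beta=\beta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In case (a), \eqref{C1} holds for large $C$, and \eqref{C2} follows from $\log(1+\sqrt{n/d})\ge1/(1+\sqrt{d/n})$. In case (b), \eqref{C1} holds with $\varepsilon/2$ for large $n$. Condition \eqref{C2} holds if $c_0$ is chosen so that $2\log(1+c_0^{-1/2})\ge C_0$.

For the converse, give the estimator the means and weights. The labels are then independent under the posterior. The Bayes error for one label is some $e_*\ge2\pi_{\min}\Phi(-\Delta)\ge n^{-1+\varepsilon/2-o(1)}$. Any estimator returns $\eta$ with probability at most $(1-e_*)^n$, and the same bound holds for $-\eta$. Both tend to zero.
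\end{proof}

\section{Proofs for Spurious $r$-Point Local Optima}\label{app:landscape}

Let $\Pi=I-\one\one^\top/n$. Up to sign, the vector $v$ in \eqref{eq:score} is the normalization of $\Pi\sigma$, and also of $\Pi\one_{I_\ell}$ for either cluster.

\subsection{The Upper Bound}

Let $r=\lceil C_2(\sqrt{nd}+n\Delta)/\Delta^2\rceil$ for a large constant $C_2$. By \eqref{eq:basic}, $r=o(n)$. Consider an $r$-point local optimum, and let $S$ be its smaller cluster, of size $a\le n/2$. Put $M=\sum_{i\in S}(\eta_i-\bar\eta)$ and $\varphi(a)=a(1-a/n)$. Then
\begin{equation}\label{eq:Bset}
B=\frac{\Delta^2M^2+\one_S^\top\Pi P\Pi\one_S}{\varphi(a)} .
\end{equation}
Name the two components so that $M\ge0$. Let $U=\{i\notin S:\eta_i=1\}$, so that $M=2((n-a)n_+^*/n-|U|)$.

If $|U|\le n_+^*/4$, then $M\ge n_+^*/2$, and $B\ge cn\Delta^2$ by \eqref{eq:P}. Proposition~\ref{prop:basin} shows that the labeling is $\pm\eta$.

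Otherwise, move a uniformly random $r$-subset $U'$ of $U$ into $S$. Put $t=1-\bar\eta\ge c$. The move replaces $M$ by $M+rt$. Since $0\le M\le at$,
\[
\frac{(M+rt)^2}{a+r}-\frac{M^2}a=\frac{r^2t^2+rM(2t-M/a)}{a+r}\ge\frac{r^2t^2}{a+r}.
\]
The factor $(1-a/n)^{-1}\ge1$ also increases. So the first term of \eqref{eq:Bset} grows by at least $\Delta^2r^2t^2/(a+r)$.

For the second term, $\E\one_{U'}=r\one_U/|U|$. Its numerator therefore changes in expectation by at most $\norm P(2r\sqrt{a/|U|}+r)\le Cr\norm P$. The old numerator has absolute value at most $\norm P\varphi(a)$. Also $|\varphi(a+r)-\varphi(a)|\le r$ and $\varphi(a+r)\ge(a+r)/4$. Hence the expected increase of $B$ is at least
\[
\frac r{a+r}\bigl(t^2\Delta^2r-C\norm P\bigr).
\]
By \eqref{eq:P}, this is positive for large $C_2$, which contradicts $r$-point local optimality. This proves the first statement of Theorem~\ref{thm:landscape}. \qed

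\subsection{A Stable Labeling of the Noise}

We use two published results.
\begin{itemize}
\item There is an absolute constant $\alpha>0$ such that, for even $n$, the random graph $G(n,1/2)$ w.h.p.\ has a bisection in which every vertex has at least $\alpha\sqrt n$ more neighbors on its own side than on the other \citep{minzer}.
\item If $d/n^3\to\infty$, then the entries of $W/\sqrt{d-1}$ above the diagonal are jointly within total variation distance $o(1)$ of independent standard normal variables \citep{bubeck,jiang}.
\end{itemize}
Put $J=W/\sqrt{n(d-1)}$ and $h_i(\sigma)=\sigma_i\sum_{j\ne i}J_{ij}\sigma_j$.

\begin{lemma}\label{lem:stable}
If $n$ is even and $d/n^3\to\infty$, then w.h.p.\ there is $\sigma^\circ\in\{\pm1\}^n$ such that
\[
\sum_i(\alpha-h_i(\sigma^\circ))_+\le2n^{5/6}\log n,
\]
and such that $\ip\one{\sigma^\circ}$, $\ip\eta{\sigma^\circ}$, $\ip{\Pi y}{\sigma^\circ}/\Delta$ and $\one^\top J\sigma^\circ$ all have absolute value at most $\sqrt n\log n$.
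\end{lemma}

\begin{proof}
Fix a smooth function $\psi(x)\ge(\alpha-x)_+$ that vanishes on $[2\alpha,\infty)$ and has bounded derivatives of orders one to three. For a symmetric array $\omega=(\omega_{ij})_{i\ne j}$ and $b=n^{1/6}$, define
\[
\Psi_\sigma(\omega)=\sum_i\psi\Bigl(n^{-1/2}\sigma_i\sum_{j\ne i}\omega_{ij}\sigma_j\Bigr),\qquad
G(\omega)=-\frac1b\log\sum_{\sigma\in\{\pm1\}^n}e^{-b\Psi_\sigma(\omega)} .
\]
Then $G\le\min_\sigma\Psi_\sigma\le G+n^{5/6}$. If the $\omega_{ij}$ are independent signs, regard the positive ones as the edges of $G(n,1/2)$. The bisection above has $\Psi_\sigma=0$, so $G\le0$ w.h.p.

Each variable $\omega_{ij}$ enters two summands of $\Psi_\sigma$. For $k\le3$, the $k$th derivative of $\Psi_\sigma$ in this variable is therefore $\mathcal O(n^{-k/2})$, and that of $G$ is $\mathcal O(b^{k-1}n^{-k/2})$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $A=n^{5/6}\log n$, the third derivative of $\chi(G/A)$ in each variable is $\mathcal O(b^2n^{-3/2}/A)$.

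Replace the signs by standard normal variables one at a time. The first two moments agree, so by Taylor's theorem $\E\chi(G/A)$ changes in total by $\mathcal O(b^2\sqrt n/A)=o(1)$. Thus $\min_\sigma\Psi_\sigma\le2A$ w.h.p.\ for Gaussian $\omega$, and hence also for $\omega=W/\sqrt{d-1}$.

Let $\hat\sigma$ be a minimizer, chosen as a function of $J$. Let $\Sigma$ be a diagonal matrix of independent random signs. The triple $(\Sigma J\Sigma,\eta,y)$ has the same law as $(J,\eta,y)$, so it suffices to prove the lemma for the former. Take $\sigma^\circ=\Sigma\hat\sigma$. Its values $h_i$ for $\Sigma J\Sigma$ equal those of $\hat\sigma$ for $J$, which gives the first bound. Given $(J,\eta,y)$, each of the four remaining quantities is a linear form in the signs of $\Sigma$; the last one is $\sum_i\Sigma_{ii}(J\hat\sigma)_i$. By Lemma~\ref{lem:conc}, each has variance $\mathcal O(n)$. Chebyshev's inequality completes the proof.
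\end{proof}

\subsection{The Lower Bound}

Let $R=c_2\sqrt{nd}/\Delta^2$ for a small constant $c_2$. The hypotheses and \eqref{eq:basic} give $c_2n^{6/7}\le R=o(n)$. Consider the rescaled score
\[
\tilde B(\sigma):=\frac{nB(\sigma)}{\sqrt{n(d-1)}}
=\frac{\sigma^\top J\sigma-2\bar\sigma\,\one^\top J\sigma+\bar\sigma^2\,\one^\top J\one+\ip{\Pi y}{\sigma}^2/\sqrt{n(d-1)}}{1-\bar\sigma^2},
\]
where $\bar\sigma=\ip\one\sigma/n$. Since $\norm J\le C$, Lemma~\ref{lem:stable} gives $\tilde B(\sigma^\circ)\ge\sigma^{\circ\top}J\sigma^\circ-\mathcal O(\log^2n)$.

Let $\sigma$ differ from $\sigma^\circ$ on a set $S$ of size $s\in[R/2,R]$, and write $\sigma=\sigma^\circ-2u$ with $u\in\mathbb T_s$. We have $n^{5/6}\log n=o(s)$ and $\Lambda_s=o(n)$. Lemmas~\ref{lem:conc} and~\ref{lem:stable} therefore give
\[
\sigma^\top J\sigma-\sigma^{\circ\top}J\sigma^\circ=-4\sum_{i\in S}h_i(\sigma^\circ)+8u^\top J^<u\le-4\alpha s+o(s).
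\]
Next, $|\bar\sigma|\le3s/n$ and $|\one^\top J\sigma|\le C\sqrt{ns}$, so the two middle terms of the numerator are $o(s)$. The entries of $\Pi y$ are at most $C\Delta$ in absolute value, so the last term is at most $C\Delta^2s^2/\sqrt{nd}\le Cc_2s$. The numerator is $\mathcal O(n)$, so the denominator changes it by $\mathcal O(s^2/n)=o(s)$. Altogether,
\[
\tilde B(\sigma)-\tilde B(\sigma^\circ)\le(-4\alpha+Cc_2+o(1))\,s<0
\]
when $c_2$ is small.

Now maximize $B$ over the Hamming ball of radius $R$ around $\sigma^\circ$; every labeling in this ball has two nonempty clusters. By the last display, a maximizer lies within distance $R/2$ of $\sigma^\circ$. It is therefore $r$-point locally optimal for every $r\le R/2$. Its inner product with $\eta$ has absolute value at most $\sqrt n\log n+R=o(n)$. This proves the second statement of Theorem~\ref{thm:landscape}.

Finally, in this setting $\Delta^2\le n^{1/7}\sqrt{d/n}\le d/n$, so $n/\Delta\le\sqrt{nd}/\Delta^2$. The upper and lower bounds on $r_\star$ thus have the same order. \qed

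\end{document}
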